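# Optimal control over Markovian wireless channels under scheduled packet dropout compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator that misses a control packet can apply a scaled copy of its previous input. This paper lets a finite automaton, driven by the transmission outcomes, choose the scaling factor. For state feedback over an ergodic finite-state Markov channel with reliable acknowledgments, we derive the exact linear quadratic regulator without truncating the loss bursts. We prove that some schedule of real scalar factors makes the system mean-square stabilizable if and only if $(A,B)$ is stabilizable and $\rho(A)^2\rho(P_0)<1$, where $P_0$ collects the probabilities of channel transitions with a loss. Under nondegenerate noise and a detectable cost, no causal scheme has finite average cost outside this region, whatever its packets contain. In contrast, a constant scalar factor never stabilizes more than zero input does. The schedule that reaches the limit may use factors outside $[0,1]$. For a class of single-input plants over Bernoulli channels, factors within $[0,1]$ already give a strict gain. Finally, we find the cost-optimal compensation matrix in closed form when the kernel of the loss-free optimal gain is $A$-invariant, as it is for scalar plants.

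## 1 Introduction

Wireless links make control systems easier to deploy, but they lose packets, often in bursts. A finite-state Markov channel (FSMC) describes this correlation, and acknowledgments can report its state to the controller with one step of delay [1,2].

During a burst, the actuator must produce an input on its own. The cheapest rules apply zero, hold the previous input, or scale it. This paper asks how much scaling can achieve.

### 1.1 Study motivation and technical challenges

Zacchia Lun, Smarra, and D'Innocenzo [1] studied linear quadratic regulation (LQR) over an FSMC when the actuator multiplies its previous input by a constant diagonal matrix $\Phi$ with entries in $[0,1]$. Their theorems leave three issues open. The Riccati equations omit long bursts, so the gains are in general not exactly optimal. The infinite-horizon theorem assumes stabilizability without determining when compensation can provide it. Finally, the optimal $\Phi$ is left for future work.

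The second issue is the main challenge. A packet for a single-input plant carries one number, while the plant may have many unstable modes. Over a Bernoulli channel with zero-input compensation, the tolerable loss probability therefore depends on the product of all unstable eigenvalues. When packets carry the whole state, it depends only on the largest one. We show that no constant $\Phi$ narrows this gap, and that a scheduled scalar factor closes it without enlarging the packets.

### 1.2 Related works

Several works treat Bernoulli losses. The product threshold for single-input plants appears in [3,4]. Elia and Eisenbeis [5] establish a limit in terms of the unstable eigenvalues for schemes that are linear and time-invariant apart from a memoryless dependence on the losses. Schenato [6] compares zero and held inputs, [7,8] study scaled inputs, and [9] discards a held input once it is too old.

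For Markovian losses, [2] treats zero input, and [10] treats held input over a two-state channel. We use the state augmentation of [10] and the standard Markov jump linear system (MJLS) methods of [11].

Other works allow a more capable receiver. Gupta et al. [12] obtain the optimal scheme when packets carry state estimates and the receiver runs a plant model. Liu et al. [13] prove that $\rho(A)^2\rho(P_0)<1$ characterizes stable remote estimation of this kind over an FSMC. Receivers that run a Kalman filter are studied in [14,15]. Our actuator stores only its last input and an automaton state. The construction borrows two ideas: sending one state coordinate at a time, as in [16], and bounding the probability of few deliveries in a long window, as in [14].

### 1.3 Contribution statement

Under the assumptions of Section 2, this paper makes the following contributions.

1. We determine exactly when a schedule of real scalar factors admits a stabilizing infinite-horizon LQR. Under nondegenerate noise, no causal scheme has finite cost in a larger region (Theorems 5 and 8). This is the main result.
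2. We prove that constant scalar factors never improve stabilizability. Over Bernoulli channels, we bound what any schedule without memory across deliveries can achieve (Theorem 4).
3. We exceed that bound with factors in $[0,1]$ for single-input plants with at least two unstable modes, no mode on the unit circle, and a generic trace condition (Theorem 6).
4. We give the exact finite-horizon regulator for every schedule (Theorem 1). We also solve the optimal-$\Phi$ problem of [1], over all real matrices, when the kernel of the loss-free gain is $A$-invariant (Theorem 9).

## 2 Model and problem formulation

Consider the system

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+w_k,\\
u_k&=\delta_ku_k^c+(1-\delta_k)\Phi_{\sigma_k}u_{k-1},\\
\sigma_{k+1}&=\gamma(\sigma_k,\delta_k).
\end{aligned}\tag{1}
$$

Here $x_k\in\mathbb R^{n_x}$ is the state, $u_k^c\in\mathbb R^{n_u}$ is the transmitted command, and $\delta_k\in\{0,1\}$ indicates its delivery.

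A *scheduler* consists of a finite set of states $\sigma$, a transition map $\gamma$, and real matrices $\Phi_\sigma$. It is *scalar* if $\Phi_\sigma=\phi_\sigma I$ for every $\sigma$. It is *resetting* if $\gamma(\sigma,1)$ does not depend on $\sigma$. The model of [1] has one scheduler state and is thus resetting.

The channel state $\theta_k\in\{1,\dots,N\}$ has transition matrix $P_c=[p_{ij}]$, and $\hat\delta_j$ is the delivery probability in state $j$. Precisely,

$$
\mathbb P(\theta_k=j,\ \delta_k=d\mid\theta_{k-1}=i,\ \text{past})=[P_d]_{ij},
\qquad P_1=[p_{ij}\hat\delta_j],\quad P_0=P_c-P_1.\tag{2}
$$

A *Bernoulli channel* has $N=1$ and loss probability $P_0=p\in(0,1)$.

The initial condition $(x_0,u_{-1},\sigma_0,\theta_{-1})$ is deterministic and known. A *controller* makes $u_k^c$ an arbitrary measurable function of

$$
\mathcal I_k=\{(x_t)_{t\le k},\ (\delta_t,\theta_t)_{t<k}\}.
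$$

With $c_k=x_k^\top Qx_k+u_k^\top Ru_k$, the costs are

$$
J_T=\mathbb E\Big(\sum_{k=0}^{T-1}c_k+x_T^\top Qx_T\Big),
\qquad J_\infty=\limsup_{T\to\infty}\frac{J_T}{T}.
$$

The following assumptions hold throughout.

**Assumption 1.** The noise is white Gaussian with zero mean and covariance $\Sigma_w$, and is independent of the channel.

**Assumption 2.** The chain $\{\theta_k\}$ is ergodic with stationary distribution $\pi$, and some $\hat\delta_j$ is positive. In particular, $\rho(P_0)<1$, where $\rho$ denotes the spectral radius.

**Assumption 3.** $Q\succeq0$, $R\succ0$, and $(A,Q)$ is detectable.

Choose $F$ such that $A+FQ^{1/2}$ is Schur stable. Writing $x_{k+1}=(A+FQ^{1/2})x_k-FQ^{1/2}x_k+Bu_k+w_k$ gives, for any input process,

$$
\sum_{k=0}^T\mathbb E|x_k|^2\le\kappa\big(|x_0|^2+J_T+T\operatorname{tr}\Sigma_w\big),\tag{3}
$$

with $\kappa$ independent of $T$.

*Problem statement:* Minimize $J_T$ and $J_\infty$ for a given scheduler, and determine when some scheduler admits a stabilizing optimal controller.

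We write $\oplus$ for the direct sum, $\dagger$ for the pseudoinverse, $e_i$ for standard basis vectors, $\mathbf 1$ for the vector of ones, and $|v|_X^2=v^\top Xv$.

## 3 Markovian jump system model for control

Let $z_k=(x_k,u_{k-1})$ and $\omega_k=(\sigma_k,\theta_{k-1})$. Both are determined by $\mathcal I_k$, and $\{\omega_k\}$ is a finite Markov chain. Put

$$
H=\begin{bmatrix}A&B\\0&I\end{bmatrix},\qquad
D_\sigma=I\oplus\Phi_\sigma,\qquad W=Q\oplus R,\qquad \bar\Sigma=\Sigma_w\oplus0.
$$

The vector $\zeta_k=(x_k,u_k)$ equals $D_{\sigma_k}z_k$ after a loss and $(x_k,u_k^c)$ after a delivery. Moreover,

$$
z_{k+1}=H\zeta_k+(w_k,0),\qquad c_k=|\zeta_k|_W^2.\tag{4}
$$

For a stationary law $u_k^c=K_{\omega_k}x_k$ and $\omega=(\sigma,i)$, set

$$
\mathcal L_{0,\omega}=HD_\sigma,\qquad
\mathcal L_{1,\omega}=H\begin{bmatrix}I&0\\K_\omega&0\end{bmatrix}.
$$

Without noise, the moments $M_\omega=\mathbb E(z_kz_k^\top1_{\{\omega_k=\omega\}})$ evolve by the following operator on families of symmetric matrices:

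$$
(\Lambda M)_{(\sigma',j)}
=\sum_{\omega=(\sigma,i)}\ \sum_{d:\,\gamma(\sigma,d)=\sigma'}
[P_d]_{ij}\,\mathcal L_{d,\omega}M_\omega\mathcal L_{d,\omega}^\top.\tag{5}
$$

Noise adds a bounded term. Thus $\rho(\Lambda)<1$ gives exponential mean-square decay without noise and bounded second moments with noise.

## 4 Optimal finite-horizon LQR

This section gives the exact regulator for an arbitrary scheduler. For a family $Z=(Z_\omega)$ of positive semidefinite matrices and $\omega=(\sigma,i)$, define

$$
Y_\omega^d=\sum_j[P_d]_{ij}\big(W+H^\top Z_{(\gamma(\sigma,d),j)}H\big),
\qquad
Y_\omega^1=\begin{bmatrix}\mathcal A_\omega&\mathcal C_\omega^\top\\\mathcal C_\omega&\mathcal B_\omega\end{bmatrix},
$$

$$
\begin{aligned}
\mathcal K_\omega(Z)&=-\mathcal B_\omega^\dagger\mathcal C_\omega,\\
\mathcal R_\omega(Z)&=D_\sigma^\top Y_\omega^0D_\sigma
+\big[(\mathcal A_\omega-\mathcal C_\omega^\top\mathcal B_\omega^\dagger\mathcal C_\omega)\oplus0\big].
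\end{aligned}\tag{6}
$$

If $e_i^\top P_1\mathbf 1=0$, then $Y_\omega^1=0$. Otherwise $\mathcal B_\omega\succeq(e_i^\top P_1\mathbf 1)R\succ0$. Hence $\mathcal R$ is continuous and preserves positive semidefiniteness.

**Theorem 1.** *Let $Z_\omega^{(0)}=Q\oplus0$ and $Z^{(t+1)}=\mathcal R(Z^{(t)})$. The law $u_k^c=\mathcal K_{\omega_k}(Z^{(T-k-1)})x_k$ minimizes $J_T$ over all controllers, and*

$$
J_T^\star=z_0^\top Z_{\omega_0}^{(T)}z_0
+\sum_{k=1}^T\mathbb E\operatorname{tr}\big(Z_{\omega_k}^{(T-k)}\bar\Sigma\big).\tag{7}
$$

**Proof.** See the Appendix.

**Remark.** For a constant $\Phi$, the gain depends only on $k$ and $\theta_{k-1}$, so the feedback structure imposed in [1] loses nothing. The gains of [1, Theorem 9] differ from (6), because their sums omit bursts that exceed the truncation length or outlast the horizon. For example, take $A=B=Q=R=T=1$ and $p=1/2$. Those formulas give the gain $-1/3$, whereas minimizing $u^2+(x+u)^2$ gives $-1/2$.

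## 5 Closed-loop stabilizability analysis

Throughout this section, $w_k=0$.

**Definition.** System (1) with a given scheduler is *stabilizable* if, for every initial condition, some controller achieves $\sum_k\mathbb E|z_k|^2<\infty$.

### 5.1 Stabilizability test and model reduction

**Lemma 2.** *The following are equivalent: (i) the system is stabilizable; (ii) the sequence $Z^{(t)}$ is bounded; (iii) some stationary law has $\rho(\Lambda)<1$. In that case, $Z^{(t)}$ converges to a solution $\check Z$ of $Z=\mathcal R(Z)$, and the gains $\mathcal K(\check Z)$ satisfy (iii).*

**Proof.** By Theorem 1, $z^\top Z_\omega^{(t)}z$ is the optimal noiseless cost over $t$ steps. It is nondecreasing in $t$, and (i) bounds it. This gives (ii).

Under (ii), the sequence converges, and its limit is a fixed point by continuity. For the gains $\mathcal K(\check Z)$, identity (A.1) of the Appendix gives $\sum_k\mathbb Ec_k\le z_0^\top\check Z_{\omega_0}z_0$. By (3) and $R\succ0$, $\sum_k\mathbb E|z_k|^2<\infty$. The moments of deterministic initial conditions span the domain of $\Lambda$, so $\Lambda^k\to0$. This gives (iii), which clearly implies (i). ∎

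Choose coordinates with $A=A_+\oplus A_-$, where all eigenvalues of $A_+$ have modulus at least one and $\rho(A_-)<1$. Let $n$ be the size of $A_+$, and let $B_+$ consist of the corresponding rows of $B$.

**Lemma 3.** *For any scheduler, the system is stabilizable if and only if it is so with $(A_+,B_+)$ in place of $(A,B)$. Moreover, stabilizability implies*

$$
(A,B)\ \text{is stabilizable}\quad\text{and}\quad\rho(A)^2\rho(P_0)<1.\tag{8}
$$

**Proof.** For a fixed initial condition and no noise, commands are functions of the past channel outcomes alone. The same commands can therefore drive either plant. A square-summable input keeps the $A_-$ component square-summable, which proves the first claim.

An uncontrollable mode of modulus at least one cannot decay, so $(A,B)$ must be stabilizable. Next, take $u_{-1}=0$ and $\theta_{-1}=i$. With probability $e_i^\top P_0^k\mathbf 1$, the first $k$ packets are lost and $x_k=A^kx_0$. Summing over $i$ and over basis vectors $x_0$ gives $\sum_k(\mathbf 1^\top P_0^k\mathbf 1)\|A^k\|_F^2<\infty$. The $k$th term is at least $\rho(P_0)^k\rho(A)^{2k}$, so (8) follows. ∎

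The remaining proofs in this section take $(A,B)=(A_+,B_+)$, $Q=I$, and $n\ge1$. The case $n=0$, with $\det A_+=1$, is immediate. Thus $A$ is invertible, and stabilizability of $(A,B)$ means controllability.

### 5.2 Constant and resetting compensation

**Theorem 4.**

*(a) If the system is stabilizable with a constant $\Phi=\phi I$, $\phi\in\mathbb R$, then it is stabilizable with $\Phi=0$. The converse holds for $|\phi|<1$.*

*(b) Over a Bernoulli channel, stabilizability with any resetting scheduler requires $p^{n_u}(\det A_+)^2<1$.*

**Proof.** (a) Let $\phi\ne0$, and set

$$
v_k=u_k^c-\phi u_{k-1},\qquad
y_k=A^{-1}\big((A-\phi I)x_k+\phi Bu_{k-1}\big).
$$

Substitution gives

$$
u_k=\phi u_{k-1}+\delta_kv_k,\qquad y_{k+1}=Ay_k+\delta_kBv_k.
$$

The second equation is the zero-input system. If (1) is stabilizable, then $(A,B)$ is controllable. Hence $[A-\phi I,\ \phi B]$ has full row rank, and every $y_0$ arises from some $z_0$. Square summability of $z_k$ implies that of $y_k$ and $\delta_kv_k$, which proves the first claim.

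Conversely, let $|\phi|<1$ and let $y_k$ and $\delta_kv_k$ be square-summable. The first equation makes $u_k$ square-summable. The same holds for $x_k$, since $A-\phi I$ is invertible.

(b) Here $Y_\omega^1$ does not depend on $\omega$, so Lemma 2 supplies a single stabilizing gain $K$. After a delivery, the closed loop depends only on the plant state. Define $X\succ0$ by

$$
x^\top Xx=\mathbb E\Big(\sum_{k\ge0}|x_k|^2\ \Big|\ x_0=x,\ \delta_0=1\Big).
$$

Set

$$
Y=\sum_{h\ge1}(1-p)p^{h-1}(A^h)^\top XA^h,\qquad V=(1-p)X+pY.
$$

The series converges by Lemma 3, and $Y=A^\top VA\succ0$.

If $Kx=0$, the input remains zero until the next delivery, so $x^\top Xx\ge|x|^2+x^\top Yx$. Therefore $V\succ Y$ on $\ker K$, which has codimension at most $n_u$. Also, $V\succ pY$ everywhere. By the Courant–Fischer theorem,

$$
\det V>p^{n_u}\det Y=p^{n_u}(\det A)^2\det V.\qquad∎
$$

The converse in (a) can fail at $\phi=1$, as Section 7.2 shows.

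### 5.3 Scheduled compensation

The next theorem shows that the necessary condition of Lemma 3 is attainable. The scheduler expands one delivered number into an input sequence that cancels one state coordinate and leaves the others unchanged.

**Theorem 5.** *A scalar scheduler with real factors for which the system is stabilizable exists if and only if (8) holds.*

**Proof.** Only sufficiency remains. Put $\ell=2n$.

*Step 1: input sequences without zeros.* We claim that for every integer $s\ge0$ there are nonzero reals $h_0^s,\dots,h_{\ell-1}^s$ with

$$
\sum_{j=0}^{\ell-1}h_j^sA^{\ell-1-j}=-A^s.\tag{9}
$$

Let $\chi$ be the characteristic polynomial of $A$, and let $\tilde\chi(\xi)=\chi(\xi)(\xi+a)^{n-1}$. In each of the $\ell$ coefficients of $\tilde\chi$, different coefficients of $\chi$ multiply different powers of $a$. Each also involves the constant or the leading coefficient of $\chi$, both of which are nonzero. We may therefore choose $a$ so that no coefficient of $\tilde\chi$ vanishes.

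Add a sufficiently large multiple of $\tilde\chi$ to the remainder of $-\xi^s$ modulo $\chi$. The result has $\ell$ nonzero coefficients and satisfies (9) by the Cayley–Hamilton theorem.

*Step 2: the scheduler.* By controllability, $\mathbb R^n$ has a basis $g_r=A^{j_r}Be_{m_r}$, $r=1,\dots,n$, with $j_r\ge0$. Divide time into frames of length $L\ge\ell$, with positions $0,\dots,L-1$. Each frame will contain at most $n$ blocks of $\ell$ steps.

Call a step *free* if it does not belong to a block started earlier. Suppose that $r-1<n$ blocks have started in the current frame. A delivery at a free position $t\le L-\ell$ then starts block $r$, which occupies positions $t,\dots,t+\ell-1$. With $s=t+\ell+j_r$, the factor at position $t+j$ is

$$
h_j^s/h_{j-1}^s,\qquad 1\le j<\ell.
$$

At free steps the factor is zero. The scheduler records only the position, the number of blocks started, and the start of the current block. It is thus finite and driven by $\{\delta_k\}$ alone.

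*Step 3: the controller.* At the start of a frame, write the plant state as $x=\sum_r\alpha_rg_r$. Whenever a delivery would start block $r$, send $\alpha_rh_0^se_{m_r}$. At all other steps, send $\Phi_{\sigma_k}u_{k-1}$.

Whatever the later outcomes, the input is $\alpha_rh_j^se_{m_r}$ at step $j$ of block $r$, and it is zero outside blocks. By (9), block $r$ contributes

$$
\alpha_rA^{L-t-\ell}\Big(\sum_jh_j^sA^{\ell-1-j}\Big)Be_{m_r}=-\alpha_rA^Lg_r
$$

to the state $x'$ at the start of the next frame. If $\nu$ blocks start, then

$$
x'=A^L\sum_{r>\nu}\alpha_rg_r.\tag{10}
$$

*Step 4: contraction.* If $\nu=n$, then $x'=0$. If $\nu<n$, every delivery at a position at most $L-\ell$ lies in a block. The frame then has at most $(n-1)\ell+\ell-1<n\ell$ deliveries.

Fix $\varrho$ with $\rho(P_0)<\varrho<\rho(A)^{-2}$, and $\kappa\ge1$ with $\|P_0^k\|_\infty\le\kappa\varrho^k$ for all $k$. Given the past, an outcome pattern with $j$ deliveries has probability

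$$
e_i^\top P_0^{k_0}P_1P_0^{k_1}\cdots P_1P_0^{k_j}\mathbf 1\le\kappa^{j+1}\varrho^{L-j}.
$$

There are at most $L^j$ such patterns. Hence (10) yields

$$
\mathbb E(|x'|^2\mid\text{past})\le\kappa'L^{n\ell}\varrho^L\|A^L\|^2|x|^2,
$$

with $\kappa'$ independent of $L$. Since $\varrho\rho(A)^2<1$, we can fix $L$ so that the coefficient of $|x|^2$ is at most $1/2$.

Within a frame, states and inputs are bounded by a constant times $|x|$. Thus $\sum_k\mathbb E|z_k|^2<\infty$. If the scheduler starts in the middle of a frame, send zeros until the next frame begins. Its first step is free, so the stored input is erased. ∎

### 5.4 Factors within the unit interval

The factors above may be negative or exceed one. Memory across deliveries also helps within the range considered in [1].

**Theorem 6.** *Let $n_u=1$, let $(A,B)$ be stabilizable, and let $A$ have no eigenvalue on the unit circle. Suppose $n\ge2$ and $\operatorname{tr}(A_+-A_+^{-1})\ne0$. Then some scheduler with factors in $\{0,\epsilon\}$, $0<\epsilon<1$, makes the system stabilizable over a Bernoulli channel with some $p>(\det A_+)^{-2}$.*

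By Theorem 4(b), no resetting scheduler does this. The trace condition holds, for instance, when all unstable eigenvalues have positive real part.

**Proof.** We perturb the zero-input loop at the critical value $p=(\det A)^{-2}$.

*Step 1: the critical loop.* Put

$$
b=A^{-1}B,\qquad G=\sum_{j\ge0}A^{-j}bb^\top(A^{-j})^\top\succ0,\qquad
X=G^{-1},\qquad S=A^\top XA,\qquad\beta=b^\top Sb.
$$

Then $G=S^{-1}+bb^\top$. Taking determinants gives $1+\beta=1/p$, and inversion gives $X=S-pSbb^\top S$.

Use the gain $K=-b^\top S/\beta$, and let $\Pi=I+bK$, so that $\Pi b=0$ and $A+BK=A\Pi$. Under zero-input compensation, $\mathbb E(x_kx_k^\top)$ evolves by

$$
\mathcal T(Y)=pAYA^\top+(1-p)A\Pi Y\Pi^\top A^\top.
$$

We have $\Pi G\Pi^\top=S^{-1}-bb^\top/\beta$ and $\Pi^\top S\Pi=S-Sbb^\top S/\beta$. Since $(1-p)/\beta=p$, these give

$$
\mathcal T(G)=G,\qquad\operatorname{tr}(X\mathcal T(Y))=\operatorname{tr}(XY).\tag{11}
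$$

The map $\mathcal T$ preserves the semidefinite order and fixes $G\succ0$, so its powers are bounded. Furthermore,

$$
\mathcal T(Y)=\bar AY\bar A^\top+p(1-p)(KYK^\top)BB^\top,
\qquad\bar A=A(I-pbb^\top S)=GA^{-\top}G^{-1}.
$$

The matrix $\bar A$ is Schur stable. Every fixed point of $\mathcal T$ is therefore a multiple of $\sum_{j\ge0}\bar A^jBB^\top(\bar A^j)^\top$. Together with boundedness of the powers, this shows that $\rho(\mathcal T)=1$ is an algebraically simple eigenvalue.

*Step 2: a burst length that matters.* Define

$$
q(Y)=b^\top SA\Pi YSb,\qquad\mu_j=b^\top SA^jb.
$$

Then $q(G)=0$, because $GSb=(1+\beta)b$. Taking the trace of $\bar A$ gives $p\mu_1=\operatorname{tr}(A-A^{-1})\ne0$. From $AGA^\top=G+Abb^\top A^\top$, we obtain

$$
q\big(A^tG(A^t)^\top\big)=\sum_{j=1}^t\mu_j\Big(\mu_{j+1}-\frac{\mu_1\mu_j}{\beta}\Big).\tag{12}
$$

Suppose that (12) vanishes for all $t\ge1$. Induction gives $\mu_j\ne0$ and $b^\top SA\Pi A^jb=\mu_{j+1}-\mu_1\mu_j/\beta=0$ for all $j\ge1$. By controllability, $b^\top SA\Pi=0$, so $b^\top S$ is a left eigenvector of $A$. Its kernel is a nonzero $A$-invariant subspace on which $A=\bar A$. This contradicts the stability of $\bar A$. Fix $t\ge1$ for which (12) is nonzero.

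*Step 3: the scheduler.* Let $\Delta_{k+1}=(1-\delta_k)\min\{\Delta_k+1,t\}$ count consecutive losses. Let $\mathcal J=\{t\}$ if (12) is positive, and $\mathcal J=\{0,\dots,t-1\}$ otherwise. Set $f_{k+1}=\delta_k1_{\{\Delta_k\in\mathcal J\}}$. The scheduler state is $(\Delta_k,f_k)$, and its factor is $\epsilon f_k$. Keep the gain $K$, and denote the operator (5) by $\Lambda_\epsilon$.

Let $\mathcal PM$ be the sum of the $x$-blocks of a family $M$. Then $\mathcal P$ is onto and $\mathcal P\Lambda_0=\mathcal T\mathcal P$. At $\epsilon=0$, both $z_{t+1}$ and $\sigma_{t+1}$ are determined by $x_0$ and the outcomes. Hence $\Lambda_0^{t+1}$ vanishes on $\ker\mathcal P$. It follows that $\rho(\Lambda_0)=1$ is also an algebraically simple eigenvalue.

By (11), a left eigenvector is $\psi(M)=\operatorname{tr}(X\mathcal PM)$. A right eigenvector $M^\circ$ is the moment family at time $t+1$ of the zero-input loop started from $\mathbb E(x_0x_0^\top)=G$. For that loop, put $G_{\mathcal J}=\mathbb E(x_tx_t^\top1_{\{\Delta_t\in\mathcal J\}})$. We have $G_{\{t\}}=p^tA^tG(A^t)^\top$, and the complementary set gives $G-G_{\{t\}}$. Our choice of $\mathcal J$ thus ensures $q(G_{\mathcal J})>0$.

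*Step 4: perturbation.* On $\{f_{t+1}=1\}$, we have $u_t=Kx_t$ and $x_{t+1}=A\Pi x_t$. Consequently,

$$
\frac{d}{d\epsilon}\psi(\Lambda_\epsilon M^\circ)\Big|_{\epsilon=0}
=2p\,\mathbb E\big(f_{t+1}u_t\,b^\top Sx_{t+1}\big)
=-\frac{2p(1-p)}{\beta}\,q(G_{\mathcal J})<0.
$$

Since $\psi(M^\circ)=n>0$, the simple eigenvalue near one falls below one for small $\epsilon>0$.

A linear map that preserves a proper cone has its spectral radius as an eigenvalue [17, Ch. 1]. This applies to $\Lambda_\epsilon$ and the cone of semidefinite families. As $\rho(\Lambda_\epsilon)\to1$ when $\epsilon\to0$, the spectral radius equals that simple eigenvalue for small $\epsilon$. Hence $\rho(\Lambda_\epsilon)<1$. By continuity, this persists for slightly larger $p$ with the same gain and scheduler. ∎

## 6 Optimal infinite-horizon LQR

We now restore the noise and compare (1) with all other architectures. Let $\tau_k$ be the last delivery time up to $k$, with $\tau_k=0$ if there is none. A *causal scheme* makes $u_k$ any measurable function of $x_0,\dots,x_{\tau_k}$ and the channel history through time $k$. This includes (1), as well as arbitrary packet contents, buffers, and nonlinear compensators.

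If $(A,B)$ is stabilizable, let $X_\circ\succeq Q$ be the stabilizing solution of the loss-free algebraic Riccati equation. Put

$$
\Gamma=R+B^\top X_\circ B,\qquad K_\circ=-\Gamma^{-1}B^\top X_\circ A,\qquad A_\circ=A+BK_\circ,
$$

$$
J_\circ=\operatorname{tr}(X_\circ\Sigma_w)+\sum_{h\ge1}(\pi^\top P_0^h\mathbf 1)\,a_h,
\qquad a_h=\big\|\Gamma^{1/2}K_\circ A^{h-1}\Sigma_w^{1/2}\big\|_F^2.\tag{13}
$$

Define also

$$
\tilde x_k=\sum_{j=\tau_k}^{k-1}A^{k-1-j}w_j,\qquad
\hat x_k=x_k-\tilde x_k,\qquad\eta_k=u_k-K_\circ\hat x_k.
$$

The next lemma adapts the separation argument of [12] to an FSMC.

**Lemma 7.** *If $(A,B)$ is stabilizable, every causal scheme satisfies*

$$
J_\circ+\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|\eta_k|_\Gamma^2
\ \le\ J_\infty\ \le\
J_\circ+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|\eta_k|_\Gamma^2.
$$

**Proof.** If some $u_k$ is not square-integrable, all three expressions are infinite. Otherwise, completion of squares gives

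$$
J_T=|x_0|_{X_\circ}^2-\mathbb E|x_T|_{X_\circ-Q}^2
+\sum_{k<T}\big(\operatorname{tr}(X_\circ\Sigma_w)+\mathbb E|u_k-K_\circ x_k|_\Gamma^2\big).
$$

Given the channel, $\tilde x_k$ is centered and independent of $\eta_k$. Therefore

$$
\mathbb E|u_k-K_\circ x_k|_\Gamma^2
=\mathbb E|\eta_k|_\Gamma^2+\sum_{h=1}^k\mathbb P(\delta_{k-h+1}=\dots=\delta_k=0)\,a_h.
$$

Each probability tends to $\pi^\top P_0^h\mathbf 1$ and is at most $\pi^\top P_0^h\mathbf 1/\min_i\pi_i$. The last sum thus tends to the series in (13), by dominated convergence if the series is finite and by Fatou's lemma otherwise.

The upper bound now follows from $X_\circ\succeq Q$. For the lower bound, assume $J_\infty<\infty$. By (3), $\mathbb E|x_T|^2$ is bounded along a subsequence, and we pass to the limit along it. ∎

**Theorem 8.**

*(a) For any scheduler with which the system is stabilizable, the law $u_k^c=\mathcal K_{\omega_k}(\check Z)x_k$ is stabilizing and minimizes $J_\infty$ over all controllers. Its cost is*

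$$
J_\infty^\star=\sum_\omega\bar\pi_\omega\operatorname{tr}(\check Z_\omega\bar\Sigma),
\qquad\bar\pi_\omega=\lim_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb P(\omega_k=\omega).\tag{14}
$$

*(b) If $\Sigma_w\succ0$, the following are equivalent:*

1. *$(A,B)$ is stabilizable and $\rho(A)^2\rho(P_0)<1$.*
2. *Some scalar scheduler with real factors makes the system stabilizable, so that (a) applies.*
3. *Some causal scheme has $J_\infty<\infty$.*

**Proof.** (a) The limits $\bar\pi_\omega$ exist for every finite Markov chain. By (7) and $Z^{(t)}\to\check Z$, the ratio $J_T^\star/T$ tends to (14), which therefore bounds every controller's cost from below. The stated law is stabilizing and has bounded second moments by Lemma 2. Summing (A.1) with $Z=\check Z$ shows that it attains the bound.

(b) Theorem 5 gives $1\Rightarrow2$, and (a) gives $2\Rightarrow3$. Assume 3. An uncontrollable mode of modulus at least one would have variance growing at least linearly, contrary to (3). Thus $(A,B)$ is stabilizable, and Lemma 7 gives $J_\circ<\infty$.

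If $\rho(A)\le1$, we are done because $\rho(P_0)<1$. Otherwise, let $v$ be an eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$. Since $A_\circ$ is Schur stable, $K_\circ v\ne0$. Hence $a_h\ge\kappa\rho(A)^{2h}$ for some $\kappa>0$. Also, $\pi^\top P_0^h\mathbf 1\ge\rho(P_0)^h\min_i\pi_i$. Convergence of (13) now forces $\rho(A)^2\rho(P_0)<1$. ∎

For some plants, the model-based predictor of [12] reduces to a constant compensation matrix. This identifies the optimal $\Phi$.

**Theorem 9.** *Assume (8) and $u_{-1}=0$. If a constant matrix $\Phi$ satisfies*

$$
\Phi K_\circ=K_\circ A_\circ,\tag{15}
$$

*then $u_k^c=K_\circ x_k$ achieves $J_\circ$, the minimum over all causal schemes. If $\Sigma_w\succ0$ and $\pi^\top P_1P_0\mathbf 1>0$, every constant $\Phi$ violating (15) has infimal cost strictly above $J_\circ$.*

*Equation (15) is solvable if and only if $\ker K_\circ$ is $A$-invariant, and then $\Phi^\star=K_\circ A_\circ K_\circ^\dagger$ is a solution.*

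**Proof.** Under the stated law, $\eta_k=0$ at each delivery. After a loss, $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$, so (15) carries $\eta_{k-1}=0$ over to $\eta_k=0$. Before the first delivery, $\eta_k=-K_\circ A^kx_0$, and these terms have finite total second moment by (8). Lemma 7 gives $J_\infty=J_\circ$.

Now let $E=\Phi K_\circ-K_\circ A_\circ\ne0$, and take any controller. On the event $\Omega_k=\{\delta_k=1,\delta_{k+1}=0\}$,

$$
Ex_k=\eta_{k+1}-(\Phi-K_\circ B)\eta_k.
$$

For $k\ge1$, the state $x_k$ contains the independent summand $w_{k-1}$. Therefore

$$
\mathbb E(|Ex_k|^21_{\Omega_k})\ge\mathbb P(\Omega_k)\operatorname{tr}(E\Sigma_wE^\top).
$$

Since $\mathbb P(\Omega_k)\to\pi^\top P_1P_0\mathbf 1>0$, the limit inferior in Lemma 7 has a positive lower bound independent of the controller.

Finally, (15) is solvable exactly when $K_\circ A_\circ$ vanishes on $\ker K_\circ$, where $A_\circ=A$. The formula for $\Phi^\star$ follows because $I-K_\circ^\dagger K_\circ$ projects onto that kernel. ∎

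**Remark.** The matrix $\Phi^\star$ does not depend on the channel, but it need not be diagonal. For a scalar plant, an optimal factor is the loss-free closed-loop pole $AR/(R+B^2X_\circ)$, which lies in $(0,1)$ when $A>0$.

## 7 Case studies

### 7.1 Impact of scheduling

Let $A=\operatorname{diag}(3,2)$ and $B=(1,1)^\top$. Over a Bernoulli channel, every resetting scheduler requires $p<1/36$.

In the proof of Theorem 6, $\beta=35$, $\mu_1=150$, and $\mu_2=540$, so (12) is negative at $t=1$. To exceed $1/36$, it thus suffices to use a small positive factor after two consecutive deliveries and zero otherwise.

The following three-state scheduler reaches the limit $1/9$.

| State | Factor | Command | Next state |
|---|---|---|---|
| 1 | $0$ | $-3x^{(1)}$ | 2 on delivery, otherwise 1 |
| 2 | $0$ | $4x^{(2)}$ | 3 on delivery, otherwise 2 |
| 3 | $-3$ | $-3x^{(1)}$ | 1 |

Without noise, a delivery in state 1 cancels $x^{(1)}$. The next delivery produces the inputs $(u,-3u)$ with $u=4x^{(2)}$, which bring both coordinates to zero. From any initial condition, the state vanishes after a bounded number of deliveries and is $O(3^k)$ until then. The pattern bound in the proof of Theorem 5 gives stabilizability on every FSMC with $\rho(P_0)<1/9$.

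### 7.2 Zero input versus held input

Let $A=-2$, $B=1$, and

$$
P_c=\begin{bmatrix}1/2&1/2\\1&0\end{bmatrix},\qquad\hat\delta=(1,0).
$$

Losses never occur twice in a row. Without noise, zero-input compensation with $u_k^c=2x_k$ cancels the state at the first delivery.

With held input, a delivery of $u$ in state $x$ leads to $-2x+u$ or $4x-u$ at the next delivery, with equal probability. The mean is $x$ for every $u$, so the second moment at deliveries cannot decrease. The system is thus stabilizable for every $|\phi|<1$ but not for $\phi=1$.

### 7.3 The rotary inverted pendulum

For the data printed in [1, Section 7.1], $\det(2I-A)\approx-0.0127<0$, so $\rho(A)>2$. The channel satisfies $P_0v\ge0.27v$ entrywise for $v=(1,0.7,0.66,0.2)^\top$. Hence $\rho(A)^2\rho(P_0)>1.08$.

By Theorem 8(b), every causal scheme has infinite long-run average cost for these data. The finite costs reported there describe the model with truncated bursts.

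## 8 Conclusions

Scheduling a real scalar compensation factor makes infinite-horizon LQR over an ergodic FSMC solvable throughout region (8). Under nondegenerate noise, no causal architecture enlarges this region. Constant scalar factors, in contrast, never stabilize more than zero input.

The scheduler of Theorem 5 is designed for stability and is not optimized for cost or size. The exact threshold for scheduled factors in $[0,1]$ remains open, as does the optimal constant $\Phi$ when (15) has no solution.

## Appendix: Proof of Theorem 1

It suffices to consider controllers with $J_T<\infty$. Since $R\succ0$, all $z_k$ with $k\le T$ are then square-integrable.

Given $\mathcal I_k$, the pair $(\theta_k,\delta_k)$ has law (2), and $w_k$ is centered and independent of it. Fix a semidefinite family $Z$, and write $\omega=\omega_k=(\sigma,i)$. By (4),

$$
\begin{aligned}
\mathbb E\big(c_k+z_{k+1}^\top Z_{\omega_{k+1}}z_{k+1}\mid\mathcal I_k\big)
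={}&|D_\sigma z_k|_{Y_\omega^0}^2+|(x_k,u_k^c)|_{Y_\omega^1}^2\\
&+\mathbb E\big(\operatorname{tr}(Z_{\omega_{k+1}}\bar\Sigma)\mid\mathcal I_k\big).
\end{aligned}
$$

Only the second term depends on the command. Either $Y_\omega^1=0$ or $\mathcal B_\omega\succ0$, and in both cases completing the square gives

$$
\begin{aligned}
\mathbb E\big(c_k+z_{k+1}^\top Z_{\omega_{k+1}}z_{k+1}\mid\mathcal I_k\big)
={}&z_k^\top\mathcal R_\omega(Z)z_k+|u_k^c-\mathcal K_\omega(Z)x_k|_{\mathcal B_\omega}^2\\
&+\mathbb E\big(\operatorname{tr}(Z_{\omega_{k+1}}\bar\Sigma)\mid\mathcal I_k\big).
\end{aligned}\tag{A.1}
$$

Apply (A.1) with $Z=Z^{(T-k-1)}$, take expectations, and sum over $k<T$. The quadratic terms telescope, and $z_T^\top Z_{\omega_T}^{(0)}z_T=x_T^\top Qx_T$. Thus $J_T$ equals the right side of (7) plus a sum of nonnegative terms. These terms vanish under the stated law. ∎
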